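\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bl}{\bar{\lambda}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\LC}{L^{\mathfrak{C}}_{\mu}}

\begin{document}

\title{\bf A Short Proof of the Chained Risk Bound\\ for Hierarchical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Asadi's entropy-based model for hierarchical learning, the levels of a residual architecture are sampled one after another from Gibbs measures, each fitted to one scale of the data. The main theorem on this model bounds its expected chained risk. It was derived from a multiscale variational principle and an information-theoretic generalization bound. We give a proof that needs only Jensen's inequality and Hoeffding's lemma. The earlier stages never see the examples of the current scale, so after conditioning each stage is an ordinary learning problem over a finite class. The resulting bound implies the original theorem with its stated constants, holds at all positive temperatures, and charges each level only for its own parameters. We also give short proofs of the three accompanying theorems, one of which needs a corrected exponent.
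\end{abstract}

\section{Introduction}
\subsection{Background}
When data come in many orders of magnitude, a learner can fit the smallest instances first and build on that fit as it moves to larger ones. Asadi \cite{asadi,asadiJ} turned this idea into a learning model with $d$ levels. Level $k$ adds a correction of size at most $\rho_k$ to the previous level, and its output is rescaled by a factor $\gamma_k\le1$. Its parameter is drawn from a Gibbs measure on a finite set $\W_k$ at temperature $\lambda_k$, using those of the $n$ training examples that lie at scale $k$. The \emph{chained risk} $\LC$ adds up, over the stages, the cost of choosing the sampled parameter in place of the true one.

The main statistical theorem of that work \cite[Theorem 3]{asadi} states that, for $\lambda_1>\dots>\lambda_d>\lambda_{d+1}=0$, the trained parameters $\sW$ satisfy
\begin{equation}\label{eq:original}
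\E\big[\LC(\sW)\big]\le\sum_{k=1}^d\Bigg(2(\lambda_k-\lambda_{k+1})\sum_{j=1}^k\log|\W_j|+\frac{\rho_k^2}{2n(\lambda_k-\lambda_{k+1})}\Bigg).
\end{equation}
The argument there first shows that the law of $\sW$ minimizes a loss regularized by a multiscale entropy. This takes a backward induction through tilted distributions and R\'enyi divergences. The minimizing property is then combined with a mutual information bound at every scale and with estimates for Kolmogorov means. We show that all of these steps can be avoided.

\subsection{Overview of This Paper}
Let $p_k$ be the probability that an instance lies at scale $k$. We prove that, for arbitrary positive temperatures,
\begin{equation}\label{eq:new}
\E\big[\LC(\sW)\big]\le\sum_{k=1}^d\left(\lambda_k\log|\W_k|+\frac{p_k\gamma_k^2\rho_k^2}{2n\lambda_k}\right).
\end{equation}
Inequality \eqref{eq:original} follows by exchanging two sums. The proof of \eqref{eq:new} has two steps:
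\begin{enumerate}
\item[(a)] A single Gibbs measure trained on $m\ge0$ examples has small excess risk (Lemma \ref{lem:gibbs}). This follows by adding two inequalities in which the partition function has opposite signs.
\item[(b)] Given the earlier levels and the indices of the examples at scale $k$, those examples are still independent and identically distributed. So (a) applies to stage $k$, and it remains to average over the binomial number of examples (Theorem \ref{thm:main}).
\end{enumerate}
These two steps are the whole proof, and they use no result of \cite{asadi}. They also resolve a discrepancy in the constants. The derivation in \cite{asadi} ends with $8\gamma_k^2\rho_k^2$ where the statement \eqref{eq:original} has $\rho_k^2/2$, a loss of a factor $16$ at $k=d$. Inequality \eqref{eq:new} implies both versions.

To cover the full passage from a smooth target to a bound on the statistical risk, we also treat the other three theorems of \cite{asadi}, keeping their numbers. None of them is needed for Theorem \ref{thm:main}. Theorems \ref{thm:ladder} and \ref{thm:variational} are proved at full strength. Theorem \ref{thm:power} has $\beta^{2-\alpha}$ where \cite{asadi} has $\beta^{1-\alpha}$, and Example \ref{ex:exponent} shows that the original version is false. All numbering and comparisons refer to the arXiv text \cite{asadi}; we have not checked them against the full text of the journal version \cite{asadiJ}.

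\subsection{Further Related Work}
The proof in \cite{asadi} builds on the multilevel entropic regularization of Asadi and Abbe \cite{abbe} and on the generalization bound of Xu and Raginsky \cite{xu}. A more general hierarchical variational principle was later proved, again by induction over the levels, in \cite[Theorem 7]{rg}. Corollary 6 of that paper contains the expansion into conditional entropies that we use for Theorem \ref{thm:variational}. The decomposition of a smooth function through its dilations goes back to Bartlett, Evans and Long \cite{bartlett}.

Our tools are classical. With $m$ in place of $m+1$, Lemma \ref{lem:gibbs} is the standard PAC-Bayesian oracle inequality for a finite class; see \cite{catoni} and \cite[Section 4.1]{alquier}. The denominator $m+1$ is familiar for exponential weights averaged over time \cite{audibert}. We obtain it without averaging by applying Hoeffding's lemma under the Gibbs measure itself, a step borrowed from prediction with expert advice \cite[Chapter 2]{cesa}. Conditioning on the examples that fall in a cell, and then averaging a reciprocal binomial count, comes from the theory of partitioning estimates \cite[Chapter 4]{gyorfi}. Our contribution is to show that this conditioning separates the stages of hierarchical training, although each level is composed with all of the earlier ones.

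\subsection{Organization of This Paper}
Section \ref{sec:prelim} proves the single-scale lemma. Section \ref{sec:ladder} treats ladder decompositions, and Section \ref{sec:model} recalls the model. The main theorem is proved in Subsection \ref{sec:chained} and converted into a bound on the statistical risk in Subsection \ref{sec:power}. Section \ref{sec:conclusions} concludes.

\section{Preliminaries and Notation}\label{sec:prelim}
Logarithms are natural, $H$ is Shannon entropy, and $I$ is the identity map. We write $w_1^k=(w_1,\dots,w_k)$, and $w_1^{k-1}v$ for this tuple with its last entry replaced by $v$. All functions are assumed measurable. We use the following inequality of Hoeffding \cite{hoeffding}.

\begin{lemma}[Hoeffding]\label{lem:hoeffding}
If a random variable $\xi$ takes values in $[-r,r]$, then $\E e^{\eta(\E\xi-\xi)}\le e^{\eta^2r^2/2}$ for all $\eta\in\R$.
\end{lemma}

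The next lemma allows $m=0$, because a scale may receive no training examples.

\begin{lemma}[Single-Scale Gibbs Bound]\label{lem:gibbs}
Let $\V$ be a finite set, let $|\phi(v,y)|\le r$ for all $v\in\V$ and all $y$, and let $Y_1,\dots,Y_m$ be independent with law $\nu$, where $m\ge0$. Put
\[
\Phi(v):=\int\phi(v,y)\,\mathrm{d}\nu(y),\qquad T(v):=\sum_{i=1}^m\phi(v,Y_i).
\]
Given the sample, draw $V$ from $P(v):=e^{-\eta T(v)}/Z$, where $\eta>0$ and $Z:=\sum_ve^{-\eta T(v)}$. Then, for every fixed $\hat v\in\V$,
\[
\E[\Phi(V)]-\Phi(\hat v)\le\frac{\log|\V|}{\eta(m+1)}+\frac{\eta r^2}{2}.
\]
\end{lemma}

\begin{proof}
Fix the sample and let $\bar\Phi:=\sum_vP(v)\Phi(v)$. Lemma \ref{lem:hoeffding} under $P$ gives $\sum_vP(v)e^{\eta(\bar\Phi-\Phi(v))}\le e^{\eta^2r^2/2}$. Keeping only the term $v=\hat v$ and taking logarithms, we get
\begin{equation}\label{eq:plus}
\eta\big(\bar\Phi-\Phi(\hat v)\big)\le\log Z+\eta T(\hat v)+\eta^2r^2/2.
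\end{equation}
Jensen's inequality under $P$ gives
\begin{equation}\label{eq:minus}
\eta m\bar\Phi\le\log\sum_vP(v)e^{\eta m\Phi(v)}=-\log Z+\log\sum_ve^{\eta(m\Phi(v)-T(v))}.
\end{equation}
Add \eqref{eq:plus} and \eqref{eq:minus}, and average over the sample. We have $\E\bar\Phi=\E[\Phi(V)]$ and $\E T(\hat v)=m\Phi(\hat v)$. By independence and Lemma \ref{lem:hoeffding}, each term of the last sum has mean at most $e^{m\eta^2r^2/2}$. Since the logarithm is concave,
\[
\eta(m+1)\big(\E[\Phi(V)]-\Phi(\hat v)\big)\le\log|\V|+(m+1)\eta^2r^2/2.\qedhere
\]
\end{proof}

\section{Ladder Decompositions}\label{sec:ladder}
This section explains why small corrections at each level can represent a smooth target. Call $f:(-R,R)\to\R$ an \emph{$(M_1,M_2)$-diffeomorphism} if it is injective and both $f$ and $f^{-1}$ have first derivatives bounded by $M_1$ and second derivatives bounded by $M_2$ in absolute value.

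\begin{definition}[Ladder Decomposition \cite{asadi}]
Fix $0<\gamma_0<\dots<\gamma_d=1$, and put $f_{[\gamma]}(z):=f(\gamma z)/\gamma$ for $|z|<R$. For $1\le k\le d$, define $\psi_k$ on the range of $f_{[\gamma_{k-1}]}$ by
\[
f_{[\gamma_k]}=(I+\psi_k)\circ f_{[\gamma_{k-1}]}.
\]
\end{definition}

The following is \cite[Theorem 1]{asadi}, with the first constant divided by three.

\begin{theorem}\label{thm:ladder}
If $f$ is an $(M_1,M_2)$-diffeomorphism, then $\psi_k$ is $M_1M_2R(\gamma_k-\gamma_{k-1})$-Lipschitz and $\psi_k'$ is $M_2(M_1^2+M_1)$-Lipschitz.
\end{theorem}

\begin{proof}
Let $g:=f^{-1}$. For $x$ in the domain of $\psi_k$, which is an interval, put $z:=g(\gamma_{k-1}x)/\gamma_{k-1}\in(-R,R)$. The chain rule gives
\[
1+\psi_k'(x)=f'(\gamma_kz)\,g'(\gamma_{k-1}x),\qquad 1=f'(\gamma_{k-1}z)\,g'(\gamma_{k-1}x).
\]
Subtracting yields $|\psi_k'(x)|\le M_1M_2R(\gamma_k-\gamma_{k-1})$. The two factors of the first product are bounded by $M_1$ and are Lipschitz in $x$ with constants $M_1M_2$ and $M_2$, respectively. This proves the second claim.
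\end{proof}

\section{The Learning Model}\label{sec:model}
We recall the setting of \cite{asadi}. Fix $\beta>1$ and let $\gamma_k:=\beta^{k-d}$. The instance domain $\X$ is the disjoint union of the scales
\[
\X_k:=\{x\in\R:R\gamma_{k-1}\le|x|<R\gamma_k\},\qquad1\le k\le d.
\]
The target $f$ is an $(M_1,M_2)$-diffeomorphism with $f(0)=0$. A parameter vector $\sw=(w_1,\dots,w_d)$, with $w_k$ in a finite set $\W_k$, defines the levels
\begin{equation}\label{eq:levels}
h_0:=f_{[\gamma_0]},\qquad h_k:=h_{k-1}+\F(h_{k-1},w_k),\qquad\text{where }|\F(\cdot,w_k)|\le\rho_k.
\end{equation}
The prediction at $x\in\X_k$ is $\gamma_kh_k(x/\gamma_k)$. The losses at scale $k$ on an instance $x$ and on a sample $\s=(x_1,\dots,x_n)$ are
\[
\ell_k(w_1^k,x):=\big|\gamma_kh_k(x/\gamma_k)-f(x)\big|\,\mathbf{1}\{x\in\X_k\},\qquad
\ell_k(w_1^k,\s):=\frac1n\sum_{i=1}^n\ell_k(w_1^k,x_i).
\]
Let $\mu$ be any distribution on $\X$, and let $X\sim\mu$. The statistical risk is $L_\mu(\sw):=\sum_k\E[\ell_k(w_1^k,X)]$.

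\emph{Multiscale entropic training} at temperatures $\lambda_1,\dots,\lambda_d>0$ receives $\sS=(X_1,\dots,X_n)\sim\mu^{\otimes n}$ with its labels. It draws the entries of $\sW=(W_1,\dots,W_d)$ in order from
\begin{equation}\label{eq:training}
P_k^*(w_k\mid w_1^{k-1},\sS):=\frac{e^{-\ell_k(w_1^k,\sS)/\lambda_k}}{Z_k(w_1^{k-1},\sS)},\qquad
Z_k(w_1^{k-1},\sS):=\sum_{v\in\W_k}e^{-\ell_k(w_1^{k-1}v,\sS)/\lambda_k}.
\end{equation}

\section{Analysis of the Learning Model}\label{sec:analysis}
With $\lambda_{d+1}:=0$, we abbreviate
\[
p_k:=\mu(\X_k),\quad r_k:=\gamma_k\rho_k,\quad a_k:=\log|\W_k|,\quad A_k:=\sum_{j\le k}a_j,\quad\bl_k:=\lambda_k-\lambda_{k+1}.
\]
For any numbers $b_1,\dots,b_d$, exchanging the order of summation gives
\begin{equation}\label{eq:abel}
\sum_{k=1}^d\bl_k\sum_{j=1}^kb_j=\sum_{k=1}^d\lambda_kb_k.
\end{equation}

\subsection{Multiscale Entropic Training and Chained Risk}\label{sec:chained}
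We first record a direct proof of the variational principle \cite[Theorem 2]{asadi}, although our risk bound does not use it. Fix a sample $\s$ and put
\[
\ell^{(\lambda)}(\sw,\s):=\sum_{k=1}^d\left(\ell_k(w_1^k,\s)+\lambda_k\log\frac{Z_k(w_1^{k-1},\s)}{|\W_k|}\right).
\]

\begin{theorem}\label{thm:variational}
Among all laws $P$ of $\sW$, the law $P^*=P_1^*\cdots P_d^*$ is the unique minimizer of $\E[\ell^{(\lambda)}(\sW,\s)]-\sum_k\bl_kH(W_1^k)$.
\end{theorem}

\begin{proof}
By \eqref{eq:training}, the $k$th summand of $\ell^{(\lambda)}$ is $-\lambda_k(\log P_k^*+a_k)$. By the chain rule and \eqref{eq:abel}, $\sum_k\bl_kH(W_1^k)=\sum_k\lambda_kH(W_k\mid W_1^{k-1})$. The objective therefore equals
\[
\sum_{k=1}^d\lambda_k\,\E\left[\log\frac{P(W_k\mid W_1^{k-1})}{P_k^*(W_k\mid W_1^{k-1},\s)}\right]-\sum_{k=1}^d\lambda_ka_k.
\]
The expectations are conditional relative entropies. They are nonnegative, and all of them vanish exactly when $P=P^*$.
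\end{proof}

We now turn to the main theorem. Fix reference parameters $\hat w_k\in\W_k$. In \cite{asadi} these are assumed to represent the target, but in this subsection they may be arbitrary.

\begin{definition}[Chained Risk \cite{asadi}]
The chained risk is $\LC(\sw):=\sum_{k=1}^dc_k(w_1^k)$, where
\[
c_k(w_1^k):=\E\big[\ell_k(w_1^k,X)-\ell_k(w_1^{k-1}\hat w_k,X)\big].
\]
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\mu$, all positive temperatures and all $1\le k\le d$, multiscale entropic training satisfies
\begin{equation}\label{eq:stage}
\E\big[c_k(W_1^k)\big]\le\lambda_ka_k+\frac{p_kr_k^2}{2n\lambda_k}.
\end{equation}
Consequently \eqref{eq:new} holds, and so does \eqref{eq:original} whenever $\lambda_1>\dots>\lambda_d$.
\end{theorem}

\begin{proof}
We may assume $p_k>0$, since otherwise $c_k=0$. Let $J:=\{i:X_i\in\X_k\}$. Given $J$ and $(X_i)_{i\notin J}$, the instances $(X_i)_{i\in J}$ are independent with law $\nu:=\mu(\cdot\mid\X_k)$. The first $k-1$ stages do not use these instances, because $\ell_1,\dots,\ell_{k-1}$ vanish on $\X_k$. They therefore remain independent with law $\nu$ given
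\[
\mathcal{G}:=\big(J,\ (X_i)_{i\notin J},\ W_1^{k-1}\big).
\]

Condition on $\mathcal{G}$, which fixes $h_{k-1}$. For $v\in\W_k$ and $x\in\X_k$, put
\[
\phi(v,x):=\ell_k(W_1^{k-1}v,x)-\big|\gamma_kh_{k-1}(x/\gamma_k)-f(x)\big|.
\]
By \eqref{eq:levels} and the triangle inequality, $|\phi|\le r_k$. The subtracted term does not depend on $v$, so it cancels both in \eqref{eq:training} and in $c_k$. Thus $W_k$ is drawn as in Lemma \ref{lem:gibbs} with $m=|J|$ and $\eta=1/(n\lambda_k)$, and $c_k(W_1^k)=p_k\big(\Phi(W_k)-\Phi(\hat w_k)\big)$. The lemma gives
\[
\E\big[c_k(W_1^k)\mid\mathcal{G}\big]\le\frac{np_k}{|J|+1}\,\lambda_ka_k+\frac{p_kr_k^2}{2n\lambda_k}.
\]
This proves \eqref{eq:stage}, because $|J|$ is binomial with parameters $n$ and $p_k$, so that
\[
\E\left[\frac{np_k}{|J|+1}\right]=\frac{n}{n+1}\sum_{m=0}^n\binom{n+1}{m+1}p_k^{m+1}(1-p_k)^{n-m}\le1.
\]

Summing over $k$ gives \eqref{eq:new}. For decreasing temperatures we have $0<\bl_k\le\lambda_k$, and \eqref{eq:abel} yields
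\begin{equation}\label{eq:compare}
\E\big[\LC(\sW)\big]\le\sum_{k=1}^d\left(\bl_kA_k+\frac{p_k\gamma_k^2\rho_k^2}{2n\bl_k}\right).
\end{equation}
Since $A_k\ge0$ and $p_k\gamma_k^2\le1$, this implies \eqref{eq:original}.
\end{proof}

\begin{corollary}\label{cor:tuned}
Suppose that $\rho_k>0$ and $|\W_k|\ge2$ for all $k$, and let $B:=\sum_kr_k^2a_k$.
\begin{enumerate}
\item[(a)] If $\bl_k=2r_k/\sqrt{nA_k}$ for all $k$, then $\E[\LC(\sW)]\le\frac{9}{4\sqrt n}\sum_kr_k\sqrt{A_k}$.
\item[(b)] If $\lambda_k=r_k^2/\sqrt{2nB}$ for all $k$, then $\E[\LC(\sW)]\le\sqrt{2B/n}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), substitute in \eqref{eq:compare} and use $p_k\le1$. For (b), substitute in \eqref{eq:new} and use $\sum_kp_k=1$.
\end{proof}

Part (a) is \cite[Corollary 2]{asadi}, at the same temperatures and with $9/4$ in place of $4$. The bound in (b) is smaller still, since $\sqrt B\le\sum_kr_k\sqrt{A_k}$. Neither choice of temperatures requires knowledge of $\mu$.

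\begin{remark}
The conditioning uses the disjointness of the scales, which the derivation in \cite{asadi} does not. The bound reached by that derivation also has a short proof without disjointness. Let $g_k(w_1^k):=\ell_k(w_1^k,\sS)-\ell_k(w_1^{k-1}\hat w_k,\sS)$. Keeping only the term $\hat w_k$ of $Z_k$ gives $g_k\le-\lambda_k\log P_k^*$, so $\E[g_k(W_1^k)]\le\lambda_ka_k$. Each $g_k(w_1^k)$ is an average of $n$ independent variables in $[-2r_k,2r_k]$ with mean $c_k(w_1^k)$. For $\bl_k>0$, the usual proof of the finite maximal inequality gives
\[
\E\max_{w_1^k}(c_k-g_k)\le\bl_k\log\sum_{w_1^k}\E e^{(c_k-g_k)/\bl_k}\le\bl_kA_k+\frac{2r_k^2}{n\bl_k}.
\]
Adding and using \eqref{eq:abel}, we get $\E[\LC(\sW)]\le\sum_k\big(2\bl_kA_k+2r_k^2/(n\bl_k)\big)$. This improves the $8r_k^2$ derived in \cite{asadi}, but unlike Theorem \ref{thm:main} it does not reach the constant stated in \eqref{eq:original}.
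\end{remark}

\subsection{From Chained Risk to Statistical Risk: Power Laws}\label{sec:power}
We now assume realizability: each $\F(\cdot,\hat w_k)$ agrees with $\psi_k$ on the domain of $\psi_k$ and is $\kappa$-Lipschitz on $\R$. The Lipschitz bound is needed on all of $\R$ because an imperfect level $h_{k-1}$ can leave that domain; this is implicit in \cite{asadi}. By Theorem \ref{thm:ladder}, each $\psi_k$ has such an extension with $\kappa=M_1M_2R(1-\beta^{-1})$. The value used in \cite{asadi} is three times as large.

\begin{theorem}\label{thm:power}
Let $\mu$ have density $q(x)\propto|x|^{-\alpha}$ on $\X$, and put $\theta:=\beta^{2-\alpha}(1+\kappa)$. Then $(1-\theta)L_\mu(\sw)\le\LC(\sw)$ for every $\sw$.
\end{theorem}

\begin{proof}
Let $x\in\X_k$ and $z:=x/\gamma_k$. The map $I+\F(\cdot,\hat w_k)$ is $(1+\kappa)$-Lipschitz and sends $f_{[\gamma_{k-1}]}(z)$ to $f(x)/\gamma_k$. Hence
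\[
\ell_k(w_1^{k-1}\hat w_k,x)\le(1+\kappa)\gamma_k\big|h_{k-1}(z)-f_{[\gamma_{k-1}]}(z)\big|.
\]
The right side is zero for $k=1$ and equals $(1+\kappa)\beta\,\ell_{k-1}(w_1^{k-1},x/\beta)$ for $k\ge2$. In the latter case the substitution $x=\beta y$ maps $\X_{k-1}$ onto $\X_k$, with $q(x)\,\mathrm{d}x=\beta^{1-\alpha}q(y)\,\mathrm{d}y$. Therefore
\[
\E\big[\ell_k(w_1^{k-1}\hat w_k,X)\big]\le\theta\,\E\big[\ell_{k-1}(w_1^{k-1},X)\big].
\]
Summing over $k$ gives $L_\mu(\sw)-\LC(\sw)\le\theta L_\mu(\sw)$.
\end{proof}

If $\theta<1$, then Corollary \ref{cor:tuned}(b) and Theorem \ref{thm:power} together give
\[
\E[L_\mu(\sW)]\le\frac1{1-\theta}\sqrt{\frac2n\sum_{k=1}^d\gamma_k^2\rho_k^2\log|\W_k|}.
\]
The factor $\beta^{1-\alpha}$ in \cite[Theorem 4]{asadi} comes from omitting the Jacobian in the substitution above. The following example shows that this version cannot be recovered.

\begin{example}\label{ex:exponent}
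Take $f=I$, $\alpha=\beta=2$, $\F(y,w)=w$, $\W_k=\{0,t\}$ with $t>0$, and $\hat w_k=0$. Then we can take $M_2=\kappa=0$, and $\gamma_kp_k$ does not depend on $k$. At $\sw=(t,0,\dots,0)$ the loss on $\X_k$ is $\gamma_kt$, and $c_k=0$ for $k\ge2$. Thus $L_\mu(\sw)=d\,\LC(\sw)>0$. The version with $\beta^{1-\alpha}$ would give $L_\mu(\sw)\le2\LC(\sw)$, which fails for $d\ge3$.
\end{example}

\section{Conclusions}\label{sec:conclusions}
The chained risk bound for multiscale entropic training follows from one single-scale inequality, applied conditionally at each stage. This route needs neither the multiscale variational principle nor mutual information, and it gives a stronger bound. It also shows that the expected cost of a stage can be bounded independently of the sizes and temperatures of the earlier levels. The errors of those levels enter only in the passage from chained risk to statistical risk.

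\end{document}
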